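# A LOWER BOUND FOR BIT-BY-BIT COST SCALING IN THE CONSTRAINED MAXIMUM FLOW PROBLEM

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Cost scaling can solve a minimum cost flow problem on $m$ arcs by reading the $L$ bits of the costs once, most significant bit first, while carrying about $m\log m$ bits from phase to phase. We ask whether the same can be done for maximum flow under a budget, and show that it cannot. Let $L\le m^{1/7}$, and allow capacities of up to $L^2$ bits. Consider an algorithm that sees only one bit position of the costs per phase, gains at most one bit of precision per phase, and carries $S\ge m\log m$ bits between phases. We prove that it needs $\Omega(mL^2/(S\log^2m))$ phases, even with randomization, backtracking and unlimited computation. In the same range, an algorithm that learns the costs only through minimum cost flow computations, on networks with $O(m)$ arcs and $O(m)$-bit data, needs $\Omega(L/\log^3m)$ of them. For $L\ge\log m$ and $S=\Theta(m\log m)$, binary search meets both bounds within a factor $O(\log^3m)$.

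Keywords: network flows, budget constraint, cost scaling, lower bounds, communication complexity

## 1 Introduction

The constrained maximum flow problem asks for the largest flow that a given budget can pay for. Let $n$ and $m$ be the numbers of nodes and arcs, and let $C$ and $U$ be the largest cost and capacity. Ahuja and Orlin (1995) treat the problem by capacity scaling. It can also be solved by a binary search with $O(\log(nC))$ minimum cost flow computations, and Holzhauser et al. (2017) give a logarithmic reduction of this kind for a more general problem. Each computation now takes almost linear time (Chen et al., 2022), or $m\log^{O(1)}(nCU)$ expected time (Wice, 2026).

If the computations are done by cost scaling (Röck, 1980; Goldberg and Tarjan, 1990), the search takes $O(\log^2(nC))$ scaling phases. Çalışkan (n.d.) proposes to merge the search into a single run of $O(\log(nC))$ phases by keeping the budget exactly spent. For the related quickest flow problem, Lin and Jaillet (2015) do obtain the running time of a single cost scaling run.

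We ask whether the constrained problem can be scaled in the classical sense, in which each phase brings in one more bit of every cost and the earlier bits survive only in a short summary. For large costs the answer is negative. Under the conditions in the abstract, an algorithm with $O(m\log m)$ bits of memory needs $\Omega(\log^2C/\log^3m)$ phases (Theorem 2), where minimum cost flow needs $O(\log C)$. The same argument shows that the logarithmic reduction is nearly optimal among reductions that do not read the costs themselves, even if they build new networks (Theorem 3). We know of no earlier lower bound for either question. We also show that the time bound claimed for one phase by Çalışkan (n.d.) fails for some starting solutions (Section 3).

Both theorems follow from a communication bound in which one player holds the high-order bits of the costs and the other holds the low-order bits. Earlier work divides the input by constraints or by arcs, as in the lower bounds of Assadi et al. (2019) for linear programming and the flow protocols of Gholizadeh and Jiang (2025). Under our division, minimum cost flow needs only one short message, so the difficulty is due to the budget.

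Our nested gadgets follow an idea of Zadeh (1973). The use of flows to carry out computations goes back to Goldschlager et al. (1982); see also Disser and Skutella (2019). The hard communication problem is the alternating extraction of Dziembowski and Pietrzak (2007). The new ingredient is Lemma 5, which makes a single budget constraint execute a long sequence of adaptive lookups into the bits of the costs.

## 2 Problem Description

Let $G=(N,A)$ be a directed network without isolated nodes, with source $s$, sink $t$, integer capacities $u_e\ge0$ and integer costs $0\le c_e<2^L$. Parallel arcs are allowed. Given an integer budget $D\ge0$, the problem is

$$\max\{\,v:\ x\text{ is an }s\text{-}t\text{ flow of value }v,\ \ 0\le x\le u,\ \ cx\le D\,\}. \tag{1}$$

An algorithm *solves* (1) if it outputs the optimal value or an optimal flow. A randomized algorithm must do so with probability at least $2/3$ on every instance. Logarithms are to base 2.

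Let $f(v)$ be the minimum cost of a flow of value $v$. This function is convex and piecewise linear, $f(0)=0$, and its slopes are integers in $[0,n2^L)$. In particular, a minimum cost flow of cost $D>0$ is optimal for (1) (Ahuja and Orlin, 1995).

For $0\le p<L$, *plane* $p$ is the vector in $\{0,1\}^A$ formed by the bits of weight $2^p$ of the costs.

**Definition 1 (Scaling Algorithm).** *A scaling algorithm always has access to $G,s,t,u,D,L$ and to random bits, and keeps a state of $S$ bits. In each phase it reads one plane, chosen according to its state, and computes a new state by arbitrary means. The first phase reads plane $L-1$. After plane $p$, the next phase may read any plane $p'\ge p-1$. The output is computed from the final state.*

Thus precision improves by at most one bit per phase, but the algorithm may back up or restart at will.

**Definition 2 (Oracle Reduction).** *A derived instance is a feasible minimum cost flow instance on any network with $O(m)$ nodes and arcs. Its capacities and supplies are integers of $O(m)$ bits. Each of its costs is either a stated integer of $O(m)$ bits, or $\pm c_e$ for a stated arc $e\in A$. The oracle returns the optimal cost and the lexicographically smallest optimal flow of a derived instance. An oracle reduction knows $G,s,t,u,D,L$ and has unlimited time, memory and randomness, but learns about $c$ only from the oracle.*

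Given node potentials $\pi$, the reduced cost of $(i,j)$ is $c^\pi_{ij}=c_{ij}-\pi(i)+\pi(j)$. A flow is *$\epsilon$-optimal* if, for some $\pi$, all arcs of its residual network have reduced cost at least $-\epsilon$. Following Çalışkan (n.d.), an *$\epsilon$-optimal solution* is an $\epsilon$-optimal flow with $cx=D$. We do not count an artificial return arc $(t,s)$ among the arcs.

## 3 Motivation

In a minimum cost flow problem, a small correction of the costs calls for only a small correction of the potentials. Under a budget, a small correction on a heavily used arc can release a large sum. Spending that sum may involve paths of entirely different cost. As a result, one phase can contain the whole problem.

**Proposition 1.** *Let $I$ be an instance with $n$ nodes and $D>0$. Form $I'$ by multiplying the costs and the budget by $n$, and then adding a node $a$ and arcs $(s,a)$, $(a,s)$ with costs $0$, $1$ and capacity $nD$. The flow $x^0$ that saturates the new arcs and is zero elsewhere is a $\frac12$-optimal solution of $I'$. Every $\frac14$-optimal solution of $I'$ restricts to an optimal solution of $I$.*

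Proof: For $x^0$, take $\pi(a)=\frac12$ and $\pi=0$ elsewhere. A $\frac14$-optimal flow cannot use the new arcs, since their reversals would form a residual cycle of two arcs and cost $-1$. A $\frac14$-optimal solution therefore spends the whole budget on the old arcs. For any $\epsilon<1$, a simple residual cycle of old arcs costs more than $-n$, and its cost is a multiple of $n$. Hence the restriction is a minimum cost flow of cost $D$ in $I$. □

Started from $x^0$ with these potentials, the procedure *improve_approximation* of Çalışkan (n.d.) empties both new arcs. It can then restore $cx=D$ only by path augmentations that preserve $\frac14$-optimality. By the proof above, each augmentation stays within an interval on which $f$ is linear. Remark 1 below gives instances with $2K+2$ nodes that require $2^K/3$ such intervals.

The claimed $O(n^2m)$ bound for a phase therefore cannot hold for every $\epsilon$-optimal starting solution. The gap is in Lemma 5 of that paper, which assumes that only nodes with excess are relabeled, although the path search relabels other nodes as well.

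This example concerns one procedure and one starting point. To obtain a bound for all algorithms of Definitions 1 and 2, we will make the low-order bits influence the high-order decisions many times in succession.

## 4 Preliminaries

We call $\pi(i)-\pi(j)$ the *drop* on arc $(i,j)$. Potentials *certify* a flow if the drop is at most the cost on every unsaturated arc, and at least the cost on every arc that carries flow. We use the same term for flows that meet given supplies and demands.

**Lemma 1.** *Suppose that $\pi$ certifies an $s$-$t$ flow $x$, that $\pi(s)>\pi(t)$, and that $cx=D$. Then $x$ is optimal for (1), and every optimal flow agrees with $x$ on all arcs of nonzero reduced cost.*

Proof: Let $x$ have value $v$, and let $x'$ be a flow of value $v'$. Then

$$cx'-cx=\sum_e c^\pi_e(x'_e-x_e)+(\pi(s)-\pi(t))(v'-v).$$

Every term of the sum is nonnegative. If $cx'\le D$ and $v'\ge v$, all terms on the right must vanish. □

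The next two lemmas restate known methods in our models. The first combines bit scaling with the arc fixing of Tardos (1985).

**Lemma 2.** *For a derived instance with $n'$ nodes and $m'$ arcs, one pass through planes $L-1,\dots,0$ with $O(m'\log n'+\log L)$ bits of state yields a state that determines all optimal flows.*

Proof: Let $a$ be the cost vector of the instance, and let $a^p$ be $a/2^p$ rounded toward zero. The vector $a^L$ is known, and plane $p$ determines $a^p-2a^{p+1}$.

The state consists of a set $F$ of free arcs, a choice of the lower or upper bound for every other arc, and an integer vector $\hat a$ on $F$. After plane $p$, two properties hold: every optimal flow meets the chosen bounds, and on $F$ the vector $\hat a$ equals $a^p$ reduced by some potentials. Initially all arcs are free and $\hat a=a^L$, which need not be stored.

On reading plane $p$, replace $\hat a$ by $2\hat a+a^p-2a^{p+1}$. Find a flow $x$ of minimum $\hat a$-cost among those meeting the chosen bounds, and reduce $\hat a$ by integer potentials that certify $x$ on $F$. Then fix every arc with $|\hat a_e|\ge n'$ at its bound $x_e$. The remaining entries take $O(\log n')$ bits each.

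Suppose that an optimal flow $x^*$ differs from $x$ on a newly fixed arc. A conformal decomposition of $x^*-x$ contains a simple cycle through that arc. The cycle is residual for $x$ and uses only previously free arcs, so its $a^p$-cost is at least $n'$. Rounding changes each of its at most $n'$ costs by less than 1, so its $a$-cost is positive. Removing it from $x^*$ lowers the cost, a contradiction. Both properties are thus preserved, and $a^0=a$ gives the claim. □

**Lemma 3.** *If $L+\log U=O(m)$, then (1) is solved by an oracle reduction with $O(L+\log n)$ calls, and by a scaling algorithm with $O(L(L+\log n))$ phases and $S=O(m\log n)$.*

Proof: For an integer $\lambda\in[0,n2^L]$, add an arc $(t,s)$ of cost $-\lambda$ and capacity $mU$, and list it first. The oracle returns a flow $x_\lambda$ of least value among the minimizers of $cx-\lambda v$. Binary search finds the largest $\lambda$ with $cx_\lambda\le D$.

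If $\lambda=n2^L$, then $x_\lambda$ is a maximum flow. Otherwise $f$ has slope $\lambda>0$ between the values of $x_\lambda$ and $x_{\lambda+1}$, and their convex combination of cost $D$ is optimal.

A scaling algorithm imitates each call with two passes. The first is that of Lemma 2, and the second accumulates $cx_\lambda$. □

## 5 The Construction

A *switched network* $H$ is a network with balanced supplies and demands in which some arcs, called *switches*, are labeled by literals $z_j$ or $\neg z_j$ of Boolean variables $z_1,\dots,z_K$. Switches have cost zero and finite capacity. The network $H(z)$ is obtained by deleting the switches whose labels are false. The *load* $\omega_j$ is the total capacity of the switches labeled $z_j$ or $\neg z_j$.

The following lemma lets the potential difference between two terminals operate all the switches.

**Lemma 4 (Ladder).** *Let $R,M_1,\dots,M_K$ be positive integers with $M_j\ge\omega_j$ for all $j$ and $M_j\ge4M_{j+1}$ for $j<K$. Put $h_j=3^{K-j}R$, $g_{jj}=8h_jM_j$, and $g_{ij}=12h_iM_j$ for $i<j$. Define*

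$$\mu(z)=R+2\sum_j z_jh_j,\qquad V(z)=3\sum_j z_jM_j,\qquad \Phi(z)=\sum_{i\le j}g_{ij}z_iz_j. \tag{2}$$

*The switches of $H$ can be replaced by ordinary arcs, using $O(1)$ new nodes and arcs per switch and per variable, with integer costs in $[0,4h_1]$. The resulting network $H^+$ does not depend on $z$, and has terminals $s_0,t_0$ with the following property.*

*Let $x$ be a flow in $H(z)$ certified by potentials in $[-R,R]$. Then $H^+$ has a flow of cost $cx+\Phi(z)$ that meets the same supplies and also sends $V(z)$ units from $s_0$ to $t_0$. It is certified by potentials in $[-\mu(z),\mu(z)]$ with $\pi(s_0)=-\pi(t_0)=\mu(z)$. The nodes of $H$ keep their potentials, and its ordinary arcs keep their flows.*

Proof: Add nodes $s_j,t_j$ for $0\le j\le K$. For each $j\ge1$, add the arcs in rows 1 to 4 of Figure 1. Replace each switch $(a,b)$ of capacity $u$ by a new node $\alpha$ and four arcs of capacity $u$:

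- for the label $z_j$, zero-cost arcs $(a,\alpha)$, $(b,\alpha)$ and *sensors* $(\alpha,t_{j-1})$, $(s_{j-1},b)$;
- for the label $\neg z_j$, zero-cost arcs $(a,\alpha)$, $(\alpha,b)$ and *sensors* $(s_{j-1},\alpha)$, $(b,t_{j-1})$.

Figure 1: Rung $j$ of the ladder, where $\eta_j=3\sum_{i>j}z_iM_i<M_j$

| Row | Arcs | Cost | Capacity | Flow if $z_j=0$ | Flow if $z_j=1$ |
|---|---|---|---|---|---|
| 1 | $(s_{j-1},s_j)$, $(t_j,t_{j-1})$ | $0$ | $M_j$ | $\eta_j$ | $M_j$ |
| 2 | $(s_{j-1},s_j)$, $(t_j,t_{j-1})$ | $2h_j$ | $M_j$ | $0$ | $\eta_j$ |
| 3 | $(s_{j-1},t_j)$, $(s_j,t_{j-1})$ | $2h_j$ | $M_j$ | $0$ | $M_j$ |
| 4 | $(s_{j-1},t_{j-1})$ | $4h_j$ | $M_j-\omega_j$ | $0$ | $M_j-\omega_j$ |
| 5 | sensors of variable $j$ | $2h_j$ | $u$ | $0$ | $u$ |

*Flow.* Use the flows in Figure 1. Let $\xi$ be the flow on a switch, with $\xi=0$ if the switch is absent. Put $\xi$ on $(a,\alpha)$. According to the label, put $z_ju-\xi$ on $(b,\alpha)$ or $z_ju+\xi$ on $(\alpha,b)$. Then $\alpha$ is balanced, $a$ sends $\xi$, and $b$ receives a net amount $\xi$.

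Rung $j$ delivers a net amount $\eta_j$ to $s_j$ and draws $\eta_j+3z_jM_j=\eta_{j-1}$ from $s_{j-1}$. The nodes $t_j$ are symmetric. Hence the ladder sends $\eta_0=V(z)$ from $s_0$ to $t_0$. Rung $j$ with its sensors costs $z_j(8h_jM_j+4h_j\eta_j)$, and these amounts sum to $\Phi(z)$.

*Potentials.* Let $\mu_j=R+2\sum_{i>j}z_ih_i$, so that $R\le\mu_j\le h_j$. Set $\pi(s_j)=-\pi(t_j)=\mu_j$ and $\pi(\alpha)=\max\{\pi(a),\pi(b)\}$.

In rows 1 and 2 the drop is $2h_jz_j$, which certifies the listed flows. In rows 3 to 5 the drop is $z_j$ times the cost, plus a number in $[0,2h_j]$. It is thus at most the cost when $z_j=0$ and at least the cost when $z_j=1$, as required. Three kinds of arcs remain.

- The drop on $(a,\alpha)$ is nonpositive. If $\xi>0$, then $\pi(a)\ge\pi(b)$ and the drop is zero.
- The drop on $(b,\alpha)$ is nonpositive. This arc carries flow only if the switch is present and unsaturated. Then $\pi(a)\le\pi(b)$ and the drop is zero.
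- The drop on $(\alpha,b)$ is nonnegative. This arc is unsaturated only if the switch is present and unsaturated, and then the drop is again zero. □

**Remark 1.** Take $H$ empty, $R=1$, $M_j=4^{K-j}$ and $D=\Phi(1,\dots,1)$. Then $f$ has the distinct subgradients $2\mu(z)$ at the $2^K$ distinct points $V(z)$. An interval on which $f$ is linear contains at most three of these points. These are the instances used in Section 3.

We next describe the computations that a budget will perform.

**Definition 3 (Lookup Program).** *There are two memories, called high and low. Each has $W=8^w$ words of $\ell$ bits, where $w\ge1$ and $\ell\ge3$. An address consists of a bank, a row and a column, each of $w$ bits. A lookup program computes bits $z_1,\dots,z_K$ in order. Step $j$ reads at most one word $y$, from a prescribed memory, at an address formed by prescribed bits among $z_1,\dots,z_{j-1}$. It then sets $z_j=\varphi_j(z_1,\dots,z_{j-1},y)$, where $\varphi_j$ is a decision tree of size $O(\ell)$. A run is conflict-free if it never reads two different words from the same bank of the same memory.*

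**Lemma 5.** *For every lookup program and all memory contents, there is an instance of (1) with $4W+O(KW^{2/3}+K^2\ell)$ arcs and a distinguished arc $e^*$ such that:*

*(a) The graph, $e^*$, the capacities and the budget depend only on the program. The capacities have $O(K(K+\ell+w))$ bits.*

*(b) The costs are at most $2^{9\ell+2K}$. Planes $p\ge4\ell$ do not depend on the low memory, and planes $p<5\ell$ do not depend on the high memory.*

*(c) If the run is conflict-free, every optimal flow carries $z_K$ units on $e^*$. The optimal value and the program also determine $z_K$.*

Proof: We build a switched network $H$ and attach a ladder to it. We arrange that, when $z$ is the run of the program, the certified flow has a cost that does not depend on the memories. That cost will be the budget.

The ladder will use $R=2^{9\ell}$ and $M_j=\Gamma^{K-j}$, where $\Gamma$ is chosen in Step 4. Let $g_{ij}$, $V$ and $\Phi$ be as in Lemma 4. Whenever we describe a flow, $z$ is the run, assumed conflict-free, and $y$ is the word read by the step in question. The network itself is defined without reference to the run.

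*Step 1: Tests.* Each program step that reads a word receives its own variables $y_1,\dots,y_\ell$. For each pair $i\le j$, take a decision tree for $z_i\wedge\varphi_j$ if $i<j$, and for $\varphi_j$ if $i=j$. Direct its edges away from the root, and make each a switch of capacity $g_{ij}$ labeled by its literal. Give the root supply $g_{ij}$, and add a node with the same demand. Join the accepting leaves to this node by uncapacitated arcs of cost 0, and join the root to it by an uncapacitated arc of cost 1.

If the tree accepts, route the supply along the evaluation path and use zero potentials. If it rejects, use the arc of cost 1, with potential 1 on the evaluation path and 0 elsewhere. Both flows are certified. Since $\varphi_j=z_j$ in the run, the tests together cost

$$\sum_{i\le j}g_{ij}(1-z_iz_j)=\sum_{i\le j}g_{ij}-\Phi(z). \tag{3}$$

No switch in the tests of step $j$ is labeled by $z_j$ or a later bit.

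*Step 2: Readers.* Let $\bar\mu,\bar V,\bar\Phi$ be the functions (2) for $\ell$ variables, with $1$ in place of $R$ and $4^{\ell-i}$ in place of $M_i$. From (2), $\bar\mu(y)\le3^\ell$, $\bar V(y)<4^\ell$ and $\bar\Phi(y)\le2\cdot3^\ell\,\bar V(y)$. Therefore

$$\Theta(y):=\bar\Phi(y)+2\bar\mu(y)\,(4^\ell-\bar V(y))\ \le\ 2\cdot12^\ell\ <\ 2^{4\ell}. \tag{4}$$

Put $\rho=1$ for the low memory and $\rho=2^{5\ell}$ for the high memory. Consider a step $j$ that reads a word, and let $\rho_j$ be the factor of its memory. Let $Q_j$ be $M_j$ plus the total capacity of the switches in its tests.

Apply Lemma 4 to these tests and to the variables $y_1,\dots,y_\ell$ only, with $\rho_j$ in place of $R$ and $4^{\ell-i}Q_j$ in place of $M_i$. Switches labeled by bits of $z$ are left in place and count as ordinary arcs when present. We obtain terminals $s^j,t^j$ at potentials $\pm\rho_j\bar\mu(y)$. The ladder sends $Q_j\bar V(y)$ units between them, at an additional cost of $\rho_jQ_j\bar\Phi(y)$.

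*Step 3: Memories.* Represent each memory by a bipartite graph with a *row node* for each pair (bank, row) and a *column node* for each pair (bank, column). Each word is an uncapacitated arc from its row node to its column node. Make two copies of this graph. A word with content $y$ has cost

$$2\rho\,\bar\mu(y)\ \text{ in the first copy},\qquad \rho\,(2\cdot12^\ell-\Theta(y))\ \text{ in the second copy}. \tag{5}$$

Give $s^j$ supply $4^\ell Q_j$, and give $t^j$ the same demand. Join $s^j$ to the row nodes of the first copy by a binary out-tree of switches that branches on the bank and row bits of the address. Join the column nodes to $t^j$ by the corresponding in-tree on the bank and column bits. Attach two new nodes, with supply and demand $Q_j$, to the second copy in the same way. All these switches have capacity $4^\ell Q_j$.

In each copy, the present switches and the addressed word form a *route* for step $j$. Send the $Q_j(4^\ell-\bar V(y))$ units not taken by the reader along the first route, and $Q_j$ units along the second. By (4) and (5), the reader and the two routes cost

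$$\rho_jQ_j\Theta(y)+\rho_jQ_j(2\cdot12^\ell-\Theta(y))=2\cdot12^\ell\rho_jQ_j. \tag{6}$$

We now certify these flows. On a route whose word arc costs $\theta$, assign potential $\theta/2$ to the nodes before that arc and $-\theta/2$ to those after it. This agrees with the potentials of $s^j$ and $t^j$. Routes that share a node share a bank, and hence a word, so the assignment is consistent. Assign $-R$ to all other out-tree nodes and row nodes, and $R$ to all other in-tree nodes and column nodes. All potentials lie in $[-R,R]$.

On route arcs the drop equals the cost. Every other present tree switch has its tail at $-R$ or its head at $R$, so its drop is nonpositive. The same holds for every other word arc, because the run is conflict-free. This completes $H$ and a certified flow in $H(z)$.

*Step 4: The outer ladder.* The remaining switches of step $j$ are labeled by bits $z_i$ with $i<j$. The capacity of each is $M_j$ times a number that is at most $2^{O(K+\ell)}$ and does not depend on $\Gamma$. Their total capacity is therefore at most $\Gamma_0M_j$, for an integer $\Gamma_0=2^{O(K+\ell+w)}$ independent of $\Gamma$ and $j$. Choose $\Gamma=\Gamma_0+4$. Then

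$$\omega_i\le\Gamma_0\sum_{j>i}M_j\le\frac{\Gamma_0M_i}{\Gamma-1}\le M_i,\qquad \omega_K=0.$$

Apply Lemma 4 to $H$, and let $s=s_0$ and $t=t_0$.

Replace each supply by a zero-cost arc from $s$, and each demand by a zero-cost arc to $t$, with the corresponding capacity. Saturate these arcs. Their drops are nonnegative because $\mu(z)\ge R$. Let $v_0$ be the total supply, and give each uncapacitated arc capacity $v_0$, which our flow respects.

We now have a certified $s$-$t$ flow of value $v_0+V(z)$ with $\pi(s)>\pi(t)$. The outer ladder adds the cost $\Phi(z)$, which cancels the last term of (3). With (6), the total cost is

$$D:=\sum_{i\le j}g_{ij}+2\cdot12^\ell\sum_{j\text{ reads a word}}\rho_jQ_j,$$

and this number depends only on the program. By Lemma 1, the flow is optimal for the budget $D$.

The optimal value $v_0+3\sum_jz_j\Gamma^{K-j}$ determines $z$. Let $e^*$ be the arc in row 4 of the last outer rung. It has capacity 1, flow $z_K$ and reduced cost $\pm2R$, so Lemma 1 gives (c).

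Only the costs (5) depend on the memories. By (4), they are below $2^{4\ell}$ for the low memory, and are multiples of $2^{5\ell}$ below $2^{9\ell}$ for the high memory. No cost exceeds $4\cdot3^{K-1}R$. This gives (b).

Finally, there are $4W$ word arcs, and each step contributes $O(W^{2/3}+K\ell)$ other arcs. All capacities are at most $2^{O(K+\ell+w)}\Gamma^K$, which gives (a). □

## 6 Analysis of the Construction

Let $\mathcal N(m,L)$ be the class of instances with at most $m$ arcs, costs below $2^L$ and capacities at most $2^{L^2}$. Until the end of the proof of Theorem 1, assume that $m$ is large and that

$$\gamma^{-1}\log^3m\le L\le m^{1/7}, \tag{7}$$

where $\gamma>0$ is a sufficiently small absolute constant.

Put $\beta=\lceil\log m\rceil$, $\tau=40\beta$ and $d=2\beta\tau$. Let $W$ be the largest power of 8 not exceeding $m/5$, and let $q$ be the largest power of 2 not exceeding $L/(20d)$. Set $\ell=dq$ and $B=Wq$. Then

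$$L/40\le\ell\le L/20,\qquad B\ge\max\{m/40,\ mL/(1600d)\}.$$

We view a memory $Z$ as $d$ tables $Z^1,\dots,Z^d$ of $B$ bits, with each word holding $q$ bits of every table. A *seed* $\sigma\in\{0,1\}^d$ consists of $\tau$ blocks of $2\beta$ bits. Block $\nu$ specifies a table position $i_\nu$, given by a word address and an offset, and a bit $a_\nu$. Its other bits are ignored. Define $E(Z,\sigma)\in\{0,1\}^d$ by

$$E(Z,\sigma)_h=\bigoplus_{\nu=1}^{\tau}a_\nu Z^h[i_\nu].$$

Parities of sampled bits are a standard way to extract randomness locally; see Vadhan (2004) for background. We need only the following estimate.

**Lemma 6.** *Let $\mathcal A\subseteq\{0,1\}^B$ have at least $2^{B/2}$ elements. Let $b(\sigma)$ be the mean of $(-1)^{\sum_\nu a_\nu\zeta[i_\nu]}$ over $\zeta\in\mathcal A$. For a uniform seed, $\mathbb E\,b(\sigma)^2\le m^{-6}+2^{-0.03B}$.*

Proof: Let $\zeta,\zeta'$ be independent and uniform in $\mathcal A$. Expanding the square and averaging over the seed gives $\mathbb E(1-\mathrm{dist}(\zeta,\zeta')/B)^\tau$, where dist is the Hamming distance. A ball of radius $B/10$ has at most $2^{0.47B}$ points, so the distance is at most $B/10$ with probability at most $2^{-0.03B}$. Otherwise the expression is at most $0.9^\tau\le m^{-6}$. □

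Give Alice a uniformly random high memory $X$, and give Bob an independent uniformly random low memory $Y$. Let $\sigma_0$ be an independent uniform seed known to both. For $1\le k\le r$, put

$$\sigma_k=\begin{cases}E(Y,\sigma_{k-1})&k\text{ odd},\\ E(X,\sigma_{k-1})&k\text{ even}.\end{cases} \tag{8}$$

In a protocol the players speak alternately, Alice first, and messages may be empty. The next lemma is the argument of Dziembowski and Pietrzak (2007), with the parameters that we need.

**Lemma 7.** *Consider a deterministic protocol with messages $\Pi_1,\dots,\Pi_r$ and at most $B/4-rd$ bits in total. Let $\mathcal T_k=(\sigma_0,\Pi_1,\sigma_1,\dots,\sigma_{k-1},\Pi_k)$. Let $\delta_k$ be the expected statistical distance from uniform of the law of $\sigma_k$ given $\mathcal T_k$. Then $\delta_k\le k/m$ for $k\le r$.*

Proof: With $\mathcal T_0$ empty, $\delta_0=0$. The sender of $\Pi_{k+1}$ can compute $\sigma_k$ from $\mathcal T_k$ and that player's own data. Thus, once $\sigma_0$ is fixed, $\mathcal T_k$ is itself the transcript of a protocol, and has at most $2^{B/4}$ values. Given $\mathcal T_k$, the memories are independent and each is uniform on a set.

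Let $Z$ be the memory of the player who does not send $\Pi_{k+1}$, so that $\sigma_{k+1}=E(Z,\sigma_k)$. Given $\mathcal T_k$, the pair $(\sigma_k,\Pi_{k+1})$ is independent of $Z$. For a fixed seed $\sigma$, let $\Delta(\mathcal T_k,\sigma)\in[0,1]$ be the distance from uniform of $E(Z,\sigma)$ given $\mathcal T_k$. With $\sigma$ now uniform and independent of everything else,

$$\delta_{k+1}=\mathbb E\,\Delta(\mathcal T_k,\sigma_k)\le\delta_k+\mathbb E\,\Delta(\mathcal T_k,\sigma).$$

The distance of $d$ bits from uniform is at most the sum of the expected biases of each bit given the preceding ones. For bit $h$, conditioning instead on all tables of $Z$ other than $Z^h$ cannot decrease the expected bias. Under that conditioning, $Z^h$ is uniform on a set $\mathcal A$.

For fixed $\sigma_0$ and fixed other tables, at most $2^{B/4}$ sets $\mathcal A$ occur. Those with fewer than $2^{B/2}$ elements cover at most a $2^{-B/4}$ fraction of $\{0,1\}^B$. Applying Lemma 6 to the other sets gives

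$$\mathbb E\,\Delta(\mathcal T_k,\sigma)\le d\left(2^{-B/4}+\sqrt{m^{-6}+2^{-0.03B}}\right)\le\frac1m.\qquad□$$

**Theorem 1.** *There is a constant $\gamma>0$ such that the following holds for all large $m$ and all $L$ satisfying (7), with $\ell$ as above. Suppose that both players know $G,s,t,u,D$, that Alice knows planes $p\ge4\ell$, and that Bob knows planes $p<5\ell$. Then no protocol with shared randomness, at most $\gamma L/\log^3m$ messages and at most $\gamma mL/\log^2m$ bits in total lets one of them solve (1) on $\mathcal N(m,L)$.*

Proof: Suppose that such a protocol exists, and let $r=\lfloor\gamma L/\log^3m\rfloor+2$. We express (8) as a lookup program. Its first $d$ steps write the constant $\sigma_0$. Each bit of each later seed takes $\tau$ steps, each of which adds one term $a_\nu Z^h[i_\nu]$ to a running parity. Such a step reads one word and is a decision tree of size $O(q)$. Hence $K=d+rd\tau=O(\gamma L)$, and $z_K$ is the last bit of $\sigma_r$.

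For small $\gamma$ and large $m$, the instance of Lemma 5 belongs to $\mathcal N(m,L)$. Indeed, $9\ell+2K<L$, the capacities have $O(\gamma L^2)$ bits, and the number of arcs is at most $4m/5+O(Lm^{2/3}+L^3)\le m$. By parts (a) and (b) of that lemma, each player can form the required input from $\sigma_0$ and that player's own memory.

The players run the protocol. The one who obtains the output decodes a guess for $z_K$ as in part (c), and announces it. This takes at most $r$ messages and, for small $\gamma$, at most $B/4-rd$ bits. Applying Lemma 7 to each setting of the random bits, the guess is correct with probability at most $\frac12+r/m=\frac12+o(1)$.

Lemma 7 also shows that $(\sigma_0,\dots,\sigma_r)$ is within distance $r^2/m$ of uniform. The program reads only the $r\tau\le L$ addresses contained in $\sigma_0,\dots,\sigma_{r-1}$, and a memory has $W^{1/3}$ banks. The probability of a conflict is therefore at most

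$$L^2/W^{1/3}+r^2/m=O(m^{2/7-1/3})=o(1).$$

By part (c), the guess is correct with probability at least $\frac23-o(1)$, a contradiction. □

By contrast, Lemma 2 solves a minimum cost flow problem under the same division with one message of $O(m\log m)$ bits. The two main results now follow by simulation.

**Theorem 2.** *Let $L\le m^{1/7}$ and $S\ge m\log m$. Every deterministic or randomized scaling algorithm that solves (1) on $\mathcal N(m,L)$ with $S$ bits of state and at most $T$ phases satisfies*

$$T\cdot S=\Omega\!\left(\frac{mL^2}{\log^2m}\right).$$

*In particular, $S=O(m\log m)$ forces $T=\Omega(L^2/\log^3m)$. With a state of that order, $L$ phases suffice for minimum cost flow, and $O(L(L+\log m))$ phases suffice for (1).*

Proof: The upper bounds are Lemmas 2 and 3. For the lower bound, let $m$ be large and suppose that $TS\le\gamma mL^2/(80\log^2m)$. A single arc of cost 0 or 1 with $D=0$ shows that the algorithm must be able to reach plane 0. Hence $T\ge L$, and together with $S\ge m\log m$ this gives (7).

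Alice runs the algorithm until it asks for a plane below $4\ell$, and then sends its state to Bob. Bob continues until it asks for a plane $p\ge5\ell$, and then returns the state. They repeat this until the algorithm stops.

Before each of her messages, Alice has descended from a plane $p\ge5\ell$ to plane $4\ell$, which takes at least $\ell$ phases. There are therefore at most $2T/\ell\le80T/L$ messages of $S$ bits each. This is at most $\gamma L/\log^3m$ messages and at most $\gamma mL/\log^2m$ bits, contrary to Theorem 1. □

**Theorem 3.** *Let $L\le m^{1/7}$. Every deterministic or randomized oracle reduction that solves (1) on $\mathcal N(m,L)$ makes $\Omega(L/\log^3m)$ calls in the worst case, and $O(L+\log m)$ calls suffice.*

Proof: The upper bound is Lemma 3. At least one call is necessary, so we may assume (7).

Both players run the reduction with shared random bits. To answer a call, Alice performs the pass of Lemma 2 on planes $p\ge4\ell$ and sends the state. Bob completes the pass and returns the final state, so both know the lexicographically smallest optimal flow. This flow is integral. They then exchange the contributions of planes $p\ge4\ell$ and $p<4\ell$ to its cost, which have $O(m)$ bits.

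Each call thus takes $O(1)$ messages and $O(m\log m)$ bits. Theorem 1 gives the bound. □

## 7 Conclusion

A single budget constraint removes the property on which bit-by-bit cost scaling rests: the leading bits of the costs can no longer be summarized and put aside. For $L\le m^{1/7}$, capacities of up to $L^2$ bits and $O(m\log m)$ bits of state, the number of phases rises from $L$ to $\Omega(L^2/\log^3m)$.

The results have two limits. First, they separate the problems only when $L$ grows faster than $\log^3m$. Some such condition is necessary, since polynomially bounded costs fit in the state. Second, they are not running time bounds for algorithms with free access to the exact costs. In particular, we do not know whether $O(L+\log n)$ phases with $O(m\log n)$ bits of state suffice when the algorithm is also told the exact cost of its current flow after every phase. That question, and the remaining factor $\log^3m$, are left for future research.

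## References

R.K. Ahuja and J.B. Orlin. A capacity scaling algorithm for the constrained maximum flow problem. *Networks*, 25:89–98, 1995.

S. Assadi, N. Karpov, and Q. Zhang. Distributed and streaming linear programming in low dimensions. arXiv:1903.05617, 2019.

C. Çalışkan. A new polynomial algorithm for the constrained maximum flow problem. Utah Valley University, n.d.

L. Chen, R. Kyng, Y.P. Liu, R. Peng, M. Probst Gutenberg, and S. Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. arXiv:2203.00671, 2022.

Y. Disser and M. Skutella. The simplex algorithm is NP-mighty. *ACM Transactions on Algorithms*, 15(1), 2019.

S. Dziembowski and K. Pietrzak. Intrusion-resilient secret sharing. In *Proceedings of the 48th IEEE Symposium on Foundations of Computer Science*, pages 227–237, 2007.

H. Gholizadeh and Y. Jiang. A subquadratic two-party communication protocol for minimum cost flow. arXiv:2510.03427, 2025.

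A.V. Goldberg and R.E. Tarjan. Finding minimum-cost circulations by successive approximation. *Mathematics of Operations Research*, 15:430–466, 1990.

L.M. Goldschlager, R.A. Shaw, and J. Staples. The maximum flow problem is log space complete for P. *Theoretical Computer Science*, 21:105–111, 1982.

M. Holzhauser, S.O. Krumke, and C. Thielen. On the complexity and approximability of budget-constrained minimum cost flows. *Information Processing Letters*, 126:24–29, 2017. arXiv:1607.02282.

M. Lin and P. Jaillet. On the quickest flow problem in dynamic networks: a parametric min-cost flow approach. In *Proceedings of the 26th ACM-SIAM Symposium on Discrete Algorithms*, pages 1343–1356, 2015.

H. Röck. Scaling techniques for minimal cost network flows. In *Discrete Structures and Algorithms*, pages 181–191. Carl Hanser, Munich, 1980.

É. Tardos. A strongly polynomial minimum cost circulation algorithm. *Combinatorica*, 5:247–255, 1985.

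S.P. Vadhan. Constructing locally computable extractors and cryptosystems in the bounded-storage model. *Journal of Cryptology*, 17:43–77, 2004.

A. Wice. Maximum flow and minimum-cost flow in near-linear time. arXiv:2612.21496, 2026.

N. Zadeh. A bad network problem for the simplex method and other minimum cost flow algorithms. *Mathematical Programming*, 5:255–266, 1973.
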